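# Explosive Model Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual remedy for model collapse is to add fresh real data at every generation. We show that in least-squares regression the real data can itself cause a much faster collapse. Without real data, the test error grows linearly in the number of generations. With it, the error can grow exponentially, even for a well-specified model with fewer parameters than samples. We determine when this happens. For Gaussian inputs, one explicit index of the real and synthetic covariances decides stability. With $n_1$ real and $n_2$ synthetic samples per generation, the largest model that is stable for all covariances and all mixing weights has, asymptotically, $\operatorname{median}(n_1,\,n_2,\,n_1+n_2/2)$ parameters. We also give two finite-sample guarantees in which one data source is arbitrary. For random projections, we find a window of explosive widths around the interpolation threshold.

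## 1 Introduction

Model collapse is the loss of accuracy that occurs when models learn from the outputs of earlier models (Shumailov et al., 2024). For least squares retrained only on its own labels, the error grows linearly in the number of generations (Dohmatob et al., 2024a).

Dohmatob, Feng, Subramonian and Kempe (2024b) showed that one round of mixing with real data does not repair this. Any fixed synthetic fraction leaves a plateau in the test error, which they call *strong model collapse*. One scheme in their paper escapes the plateau. In *iterative mixing*, each generation trains on fresh real data pooled with data labelled by the previous generation. They prove that it restores the scaling law when the ratio of dimension to sample size tends to zero.

The same paper shows that the damage done in a single round depends strongly on model size. This raises the question of what model size does to the remedy.

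### 1.1 Main Contributions

We answer two questions.

**(Q1)** *Can fresh real data make a retraining loop worse than no real data at all?*

**(Q2)** *How large can a model be if iterative mixing is to be stable for all input covariances and mixing weights?*

***Result #1: Explosive Model Collapse.*** Real data can turn linear error growth into exponential growth (Section 3). Take $d=1000$ parameters and $1050$ synthetic samples per generation, so that the error grows linearly. Adding $50$ fresh real samples, with the same input distribution, multiplies the expected error by about $1.35$ at every generation. With synthetic fraction $p_2$ and $n>d$ samples in total, the asymptotic threshold is $d/n=(1+p_2)/(1+2p_2)$.

***Result #2: The Largest Safe Model.*** For general covariances we give an explicit stability criterion (Theorem 5). We then solve the worst case over all covariances and weights, with no bound on condition numbers (Theorem 6). The critical model size is
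$$
d_*=\operatorname{median}\big(n_1,\ n_2,\ n_1+n_2/2\big).
$$
Two parts of this picture hold at finite size and beyond Gaussian data. A batch of $d+2$ Gaussian real inputs gives stability for any law of the synthetic inputs (Theorem 3). A batch of $2d-1$ Gaussian synthetic inputs gives stability for any nondegenerate law of the real inputs, whereas $2d-2$ does not (Theorem 4).

**Approach.** The error evolves by a product of independent random matrices. Each factor is nonexpansive in a norm defined by its own training inputs, but that norm changes between generations. We control the product through two inequalities for Wishart matrices, and through entrywise estimates accurate enough to be tested against a Perron eigenvector. All proofs are in the appendix.

### 1.2 Related Work

Many analyses find that real data stabilizes retraining. Bertrand et al. (2024) prove local stability for generative models, and Hardt (2026) treats population-level dynamics. He et al. (2025) find optimal weights in fixed dimension. Their covariance estimates can diverge when real data has too little weight, but there real data is what removes the divergence. Vu et al. (2025) prove convergence for regression with fixed designs.

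Garg et al. (2025) study over-parametrized regression. When real and synthetic labels share their inputs, they show that every positive weight on real labels keeps the risk bounded. They also treat changing inputs of which only some receive real labels. That variant is close to the over-parametrized case of our Theorem 2, and we claim no priority for instability in that case. Our main results concern $n>d$.

Precise risks for a *single* fit to two pooled sources appear in Yang et al. (2020), Song et al. (2024), Jain et al. (2024) and Dohmatob et al. (2024b). Li and Zou (2026) extend the plateau to SGD. In particular, our limiting multiplier (4) is the coefficient of $c^2$ in Corollary 1 of Dohmatob et al. (2024b). Its second term vanishes in the regime where they iterate. To our knowledge, the inequalities, criterion and phase diagram of Section 4 are new.

Several of our tools are classical. We use Gaussian and Wishart integration by parts (Haff, 1979), the random-walk description of isotropic matrix products (Cohen and Newman, 1984), and deletion of one row or column (El Karoui et al., 2013). The concentration inequalities can be found in Boucheron et al. (2013).

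## 2 Theoretical Setup

### 2.1 Data Distributions

Fix a target $w^*\in\mathbb R^d$ and an initial model $\widehat w_0$. Generation $t\ge1$ receives two datasets:
$$
\textbf{(Real) }\ Y_1=X_1w^*+\xi_1,\qquad \textbf{(Synthetic) }\ Y_2=X_2\widehat w_{t-1}+\xi_2 .
$$
Unless stated otherwise, $X_k$ has $n_k\ge1$ independent $N(0,\Sigma_k)$ rows, with $\Sigma_k\succ0$. The covariances need not commute. The noise is $\xi_k\sim N(0,\sigma_k^2I)$ with $\sigma_k>0$. All designs and noises are independent and are redrawn at each generation.

Put $n=n_1+n_2$, $p_k=n_k/n$ and $\sigma^2=p_1\sigma_1^2+p_2\sigma_2^2$. Write $X,Y,\xi$ for the stacked arrays, and $P_k$ for the coordinate projection of $\mathbb R^n$ onto the rows of source $k$. The *proportionate scaling limit* is
$$
d,n\to\infty,\qquad d/n\to\phi\in(0,1),\qquad n_2/n\to p_2\in(0,1).\tag{1}
$$

### 2.2 Models and Performance Measure

The test error at generation $t$ is $E_t=\mathbb E\|\widehat w_t-w^*\|_{\Sigma_1}^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

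**(1) Classical Linear Model.** Here $n\ge d+2$ and $\widehat w_t=X^+Y$. Define
$$
W_k=X_k^\top X_k,\qquad G=(W_1+W_2)^{-1},\qquad J=GW_2,\qquad K=GW_1=I-J .
$$
The error $v_t=\widehat w_t-w^*$ satisfies $v_t=Jv_{t-1}+GX^\top\xi$. Hence $\Delta_t=\mathbb E\,v_tv_t^\top$ satisfies
$$
\Delta_t=\mathcal T(\Delta_{t-1})+\Omega,\qquad \mathcal T(\Delta)=\mathbb E\,J\Delta J^\top,\qquad \Omega=\sum_k\sigma_k^2\,\mathbb E\,GW_kG\succ0 .\tag{2}
$$
These expectations are finite, because the density of $X$ is at most a constant times an isotropic Gaussian density and $n\ge d+2$.

**Definition 1.** The *multiplier* $\rho$ is the spectral radius of $\mathcal T$. The loop is *stable* if $\rho<1$ and *explosive* if $\rho>1$.

Since $\mathcal T$ preserves the positive semidefinite order, $\rho=\lim_t(\operatorname{tr}\mathcal T^t(I))^{1/t}$. In a stable loop $E_t$ has a finite limit $E_\infty$, and in an explosive loop $E_t^{1/t}\to\rho$. We use three further consequences:

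- A linear change of coordinates leaves $\rho$ unchanged.
- Either $\mathbb E\,JJ^\top\prec I$ or $\mathbb E\,J^\top J\prec I$ implies stability.
- If the law of $J$ is invariant under orthogonal conjugation, then $\mathbb E\,J^\top J=\rho I$.

Giving each synthetic sample a weight $\omega$ in the loss, as in Jain et al. (2024), amounts to replacing $(\Sigma_2,\sigma_2^2)$ by $(\omega\Sigma_2,\omega\sigma_2^2)$. Statements about all covariances therefore cover all weights.

**(2) Random Projections Model.** Here $\widehat w_t=S(XS)^+Y$, where $S$ is a $d\times m$ standard Gaussian matrix redrawn at each generation. We define $\rho$ as above, with $J=S(XS)^+P_2X$.

**Remark 1.** If $S$ is instead kept fixed and $m\le\min(d,n-2)$, the model is the classical one on the features $S^\top x$. The stability results for the classical model then hold with $m$ in place of $d$.

## 3 An Exact Recursion and the Emergence of Explosive Collapse

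### 3.1 Classical Linear Models

Let $b=n_1n_2/((n-1)(n+2))$.

**Theorem 1.** *Suppose $\Sigma_1=\Sigma_2$, and put $u=d/(n-d-1)$. Then*
$$
E_t=\rho E_{t-1}+\sigma^2u,\qquad \rho=p_2-b+b\Big(1-\frac2{nd}\Big)u .\tag{3}
$$
*In the limit (1),*
$$
\rho\to\rho_\infty=p_2^2+p_1p_2\frac{\phi}{1-\phi},\qquad\text{and}\qquad \rho_\infty>1\iff\phi>\phi_c:=\frac{1+p_2}{1+2p_2}.\tag{4}
$$
*If $\phi>\phi_c$ and $0<\varepsilon<1$, then for every sufficiently large $d$, almost surely,*
$$
(\rho_\infty-\varepsilon)^t\le\|\widehat w_t-w^*\|_{\Sigma_1}^2\le(\rho_\infty+\varepsilon)^t\quad\text{for all large }t .
$$

Thus almost every run explodes, even one that starts at $w^*$. Below the threshold, (3) gives
$$
E_\infty\to\frac{\sigma^2\phi}{p_1(1+2p_2)(\phi_c-\phi)} .\tag{5}
$$

**Why real data is responsible.** Without real data, $J=I$, so the old error is copied exactly. Real data has two effects. It shrinks the old error by a factor $p_2$. It also makes the pooled labels inconsistent with any single linear model, and this inconsistency acts as label noise of variance $p_1p_2E_{t-1}$. A large model amplifies that noise by more than the shrinkage gains.

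### 3.2 Random Projections Model

**Theorem 2.** *Suppose $\Sigma_1=\Sigma_2=I$. Then $\rho=(p_2-b)\rho_0+b\,(1-2/(nd))\,u$, where*
$$
\begin{aligned}
&u=\frac m{n-m-1},\quad \rho_0=\frac md+\Big(1-\frac md\Big)u&&\text{if }m\le\min(d,n-2),\\
&u=\frac{n\theta}{d-n-1},\quad\rho_0=\frac{n\theta}d,\quad\theta=1+\frac{d-n}{m-n-1}&&\text{if }m,d\ge n+2 .
\end{aligned}
$$
*In both cases $E_t$ converges if $\rho<1$, and $E_t^{1/t}\to\rho$ if $\rho>1$.*

**Are larger models more prone to explosion?** Let $n\to\infty$, $d/n\to\infty$ and $m/n\to\psi\ne1$. The multiplier tends to $p_2\psi/(1-\psi)$ for $\psi<1$, and to $p_2/(\psi-1)$ for $\psi>1$. It exceeds one exactly when
$$
\frac1{1+p_2}<\psi<1+p_2 .
$$
Iteration thus widens the double-descent peak into an interval of widths with infinite long-run error.

## 4 Which Sample Sizes Rule Out Explosive Collapse?

We return to the classical linear model and allow the two input distributions to differ.

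### 4.1 When One Source Is Large Enough

In the next two theorems one design has an arbitrary law. It remains independent of everything else and identically distributed across generations.

**Theorem 3.** *Let $X_1$ be Gaussian with $n_1\ge d+2$, and let $X_2$ have any law. Then the loop is stable, and*
$$
E_\infty\le\max\Big(\sigma_1^2,\frac{\sigma_2^2}2\Big)\frac d{n_1-d-1}.
$$

Least squares on one real batch has error $\sigma_1^2d/(n_1-d-1)$. So whenever that error is finite and $\sigma_2^2\le2\sigma_1^2$, the loop does at least as well in the limit. Letting $\phi\to0$ in (5) shows that the factor $2$ cannot be improved.

**Theorem 4.** *Let $d\ge3$, and let $X_2$ be Gaussian with $n_2\ge2d-1$. Let $X_1$ have any law such that no fixed nonzero vector lies in $\ker X_1$ almost surely. Then $\mathbb E\,J^\top\Sigma_2J\prec\Sigma_2$, and the loop is stable.*

Theorem 6(a) shows that explosion can occur with $n_1=d$. It can also occur with $n_2=2d-2$ and a single real sample.

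### 4.2 A Criterion for General Covariances

**Definition 2.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. On $[0,n-d]$, the function
$$
\Phi(x)=x+\sum_j\frac{x\lambda_j}{x\lambda_j+n-d-x}
$$
increases from $0$ to $n$ with slope at least one. Define $\nu_1$ by $\Phi(\nu_1)=n_1$, and set
$$
\nu_2=n-d-\nu_1,\qquad \ell_j=\frac{\nu_2}{\nu_1\lambda_j+\nu_2},\qquad L=\sum_j\ell_j,\qquad V=\sum_j\frac{\ell_j(1-\ell_j)}{1+\ell_j}.
$$
The *explosion index* is
$$
\Lambda=\frac{(L+d-n)\,V}{\nu_1\nu_2}.
$$

One can read $\ell_j$ as the share of direction $j$ that is learned from synthetic data. Then $\nu_1=n_1-(d-L)$ and $\nu_2=n_2-L$ are the residual degrees of freedom of the two sources. The ratios $\nu_k/n_k$ are the constants $e_k$ in the appendix of Dohmatob et al. (2024b), at zero ridge.

**Theorem 5.** *For $\varepsilon\in(0,1)$ there are $C,d_0$, depending only on $\varepsilon$, such that the following holds. Suppose $d\ge d_0$, $n\le d/\varepsilon$ and $\min(\nu_1,\nu_2)\ge\varepsilon d$. Then the loop is stable if $\Lambda<1-C/\sqrt d$, and explosive if $\Lambda>1+C/\sqrt d$.*

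The hypotheses hold in the limit (1) whenever the $\lambda_j$ stay bounded away from zero and infinity. For $\Sigma_1=\Sigma_2$ we have $\ell_j=p_2$, and $\Lambda>1$ reduces to $d/n>\phi_c$.

### 4.3 The Phase Diagram

Call $(n_1,n_2,d)$ *safe* if the loop is stable for every pair $\Sigma_1,\Sigma_2\succ0$.

**Theorem 6.** *Let $n\ge d+2$.*

*(a) Suppose $n_1\le d$, and either $n_2<d$ or $2n_1+n_2\le2d$. Then for every $\Sigma_1$ there is a weight $\omega>0$ such that the loop with $\Sigma_2=\omega\Sigma_1$ is explosive.*

*(b) For every $\varepsilon>0$ there is $d_0$ such that $(n_1,n_2,d)$ is safe whenever $d\ge d_0$, $n_2\ge(1+\varepsilon)d$ and $2n_1+n_2\ge(2+\varepsilon)d$.*

Combining this with Theorem 3 answers (Q2).

**Corollary 1.** *In the limit (1), the sizes are eventually safe if $\phi<\phi_*$ and eventually unsafe if $\phi>\phi_*$, where*
$$
\phi_*=\operatorname{median}\Big(p_1,\,p_2,\,p_1+\frac{p_2}2\Big)=
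\begin{cases}1-p_2,&p_2\le1/2,\\ p_2,&1/2\le p_2\le2/3,\\ 1-p_2/2,&p_2\ge2/3.\end{cases}
$$

**The safe size is not monotone in the real fraction.** For $p_2$ between $1/2$ and $2/3$, replacing real samples by synthetic ones allows a larger safe model. Any ratio $n/d>2$ is safe at every mixing proportion, and the constant $2$ is optimal.

**Down-weighting synthetic data can cause explosion.** Suppose $p_2>1/2$ and $1-p_2/2<\phi<\phi_c$. With equal input distributions, the unweighted loop is stable by Theorem 1. The proof of Theorem 6(a) shows that it explodes once the synthetic weight is small enough. The real batch is then interpolated, and the synthetic data still determines the remaining directions.

## 5 Discussion

Iterative mixing is stable for models smaller than one real batch. For larger models its stability depends on both sample sizes, and adding real data can destroy it. A sufficiently small fixed ridge penalty does not remove an explosion. Indeed $\|(W_1+W_2+\eta I)^{-1}W_2\|\le\|J\|$, so $\mathcal T$ is continuous at $\eta=0$.

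The results concern least squares without data accumulation, and we report no experiments on trained networks. Almost sure explosion is proved only in Theorem 1; the other explosion statements concern expected error. The two boundary segments in Theorem 6(b) are located only up to $o(d)$, and their exact finite-sample positions remain open.

## References

- Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, G. Gidel (2024). On the stability of iterative retraining of generative models on their own data. arXiv:2310.00429.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- J. E. Cohen, C. M. Newman (1984). The stability of large random matrices and their products. *Ann. Probab.* 12.
- E. Dohmatob, Y. Feng, J. Kempe (2024a). Model collapse demystified: the case of regression. arXiv:2402.07712.
- E. Dohmatob, Y. Feng, A. Subramonian, J. Kempe (2024b). Strong model collapse. arXiv:2410.04840.
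- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- A. Garg, S. Bhattacharya, P. Sur (2025). Preventing model collapse under overparametrization. arXiv:2509.22341.
- L. R. Haff (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9.
- M. Hardt (2026). Retraining seeks stable signals. arXiv:2607.15623.
- H. He, S. Xu, G. Cheng (2025). Recursive learning without collapse: a weighting-based stabilization framework. arXiv:2502.18049.
- A. Jain, A. Montanari, E. Sasoglu (2024). Scaling laws for learning with real and surrogate data. arXiv:2402.04376.
- J. Li, D. Zou (2026). Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
- I. Shumailov et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Y. Song, S. Bhattacharya, P. Sur (2024). Generalization error of min-norm interpolators in transfer learning. arXiv:2406.13944.
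- H. A. Vu, G. Reeves, E. Wenger (2025). What happens when generative AI models train recursively on each others' outputs? arXiv:2505.21677.
- F. Yang, H. R. Zhang, S. Wu, C. Ré, W. J. Su (2020). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.

# Appendix

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors. We often use the following consequence of the inverse Wishart mean. Let $Z$ be an $N\times d$ standard Gaussian matrix, and let $\Pi$ be the orthogonal projection onto a fixed subspace of dimension $r\le N-2$. The minimizer $w$ of $|Z(w-v)|$ over that subspace satisfies
$$
\mathbb E\,w=\Pi v,\qquad\mathbb E|w-\Pi v|^2=\frac r{N-r-1}\,|v-\Pi v|^2.\tag{6}
$$

## A Proofs of Theorems 1 and 2

### A.1 The Multiplier

In Theorem 1, change coordinates so that $\Sigma_1=\Sigma_2=I$. Let $T=X^+$ or $T=S(XS)^+$, according to the model. Then $J=TP_2X$ has a law invariant under orthogonal conjugation, so $\rho=\mathbb E\|J\|_F^2/d$.

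For orthogonal $O$, replacing $X$ by $OX$ replaces $T$ by $TO^\top$. We may therefore replace $P_2$ by an independent, uniformly random projection $P$ of rank $n_2$. For symmetric $M$,
$$
\mathbb E\,PMP=(p_2-b)M+\frac bn(\operatorname{tr}M)I .
$$
To see this, take $M=yy^\top$ with $|y|=1$. By symmetry the left side is a combination of $M$ and $I$. Its coefficients are fixed by $\mathbb E\,y^\top Py=p_2$ and $\mathbb E(y^\top Py)^2=n_2(n_2+2)/(n(n+2))$.

Taking $M=XX^\top$ gives
$$
\mathbb E\|J\|_F^2=(p_2-b)\,\mathbb E\|TX\|_F^2+\frac bn\,\mathbb E\big[\|X\|_F^2\|T\|_F^2\big].
$$
The product in brackets is unchanged by scaling $X$, so it is independent of $\|X\|_F^2\sim\chi^2_{nd}$. Its mean is therefore $(nd-2)\,\mathbb E\|T\|_F^2$. This proves the formula of Theorem 2 with
$$
u=\mathbb E\|T\|_F^2,\qquad\rho_0=\mathbb E\|TX\|_F^2/d .
$$
Exchangeability of the rows also gives $\mathbb E|T\xi|^2=\sigma^2u$.

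For the classical model, $TX=I$ and $u=d/(n-d-1)$. This proves (3) and (4).

For $m\le\min(d,n-2)$, the fit is least squares over the range of $S$. The inverse Wishart mean gives $u$, and (6) gives $\rho_0$.

For $m,d\ge n+2$, split $S=S_\parallel+S_\perp$ along the row space of $X$ and its complement. Then $T=(I+S_\perp S_\parallel^+)X^+$. Given $X$, every $v$ in the row space satisfies $\mathbb E|(I+S_\perp S_\parallel^+)v|^2=\theta|v|^2$. Since $\|X^+X\|_F^2=n$ and $\mathbb E\|X^+\|_F^2=n/(d-n-1)$, the stated values follow.

Finally, for random projections, $v_t=(TX-I)w^*+Jv_{t-1}+T\xi$. The matrix $TX$ is idempotent, so $\mathbb EJ=p_2aI$ for some $a\in[0,1]$, and $\mathbb Ev_t$ converges. Expanding $|v_t|^2$ gives $E_t=\rho E_{t-1}+c_t$ for a convergent sequence $c_t$. The noise alone contributes $\sigma^2u\sum_{s<t}\rho^s$ to $E_t$. These two facts prove the last assertion of Theorem 2.

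### A.2 Almost Sure Explosion

Write $X=[x,X']$, where $x$ is the first column. Put $B=|P_2x|^2/|x|^2\sim\mathrm{Beta}(n_2/2,n_1/2)$ and $y=P_2x-Bx$. Then $y\perp x$ and $|y|^2=B(1-B)|x|^2$.

Given $x$, the component $Z$ of $X'$ in $x^\perp$ is a standard Gaussian $(n-1)\times(d-1)$ matrix, independent of $x^\top X'$. Regressing $P_2x$ on $X$ gives
$$
Je_1=\big(B-x^\top X'\beta/|x|^2,\ \beta\big),\qquad\beta=Z^+y .
$$
For an independent standard Gaussian vector $g$, the variable $|Z^+g|^2$ is a ratio of independent $\chi^2_{d-1}$ and $\chi^2_{n-d+1}$ variables. Also $|Z^+y|^2/|y|^2$ has the law of $|Z^+g|^2/|g|^2$. Therefore $\log|\beta|^2\to\log(p_1p_2\phi/(1-\phi))$ in $L^1$. The first coordinate of $Je_1$ tends to $p_2$ in probability.

Since $|Je_1|\ge|\beta|$ and $\mathbb E|Je_1|^2$ is bounded, $\log|Je_1|^2$ is uniformly integrable. Hence $\gamma:=\mathbb E\log|Je_1|^2\to\log\rho_\infty$.

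Now fix the dimensions and let $\Pi_t=J_t\cdots J_2$, with factors indexed by generation. By conjugation invariance, $\log|\Pi_te_1|^2$ is a random walk with drift $\gamma$.

Condition on everything except the noise of the first generation. Then $v_t$ is Gaussian with covariance at least $c^2\Pi_t\Pi_t^\top$, where $c>0$ depends only on the first design. So $|v_t|\le c\|\Pi_t\|/t^2$ has probability at most $t^{-2}$. By Borel–Cantelli, $\liminf t^{-1}\log|v_t|^2\ge\gamma$ almost surely. When $\rho>1$, Markov's inequality and (3) give $\limsup t^{-1}\log|v_t|^2\le\log\rho$ in the same way. ∎

## B Two Wishart Inequalities and the Proofs of Theorems 3 and 4

In the two lemmas, $Z$ is an $N\times d$ standard Gaussian matrix with $N\ge d+1$, and $A\succeq0$ is deterministic. We write $W=Z^\top Z$, $G=(W+A)^{-1}$ and $f=\operatorname{tr}GW\le d$.

**Lemma 1.** $\ \mathbb E\,GA^2G+(N-d-1)\,\mathbb E[GWG+2GAG]\preceq I$.

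*Proof.* Assume first that $A\succ0$, so that Gaussian integration by parts applies. Fix $y$ and put $u=Gy$ and $z=Zu$. Let $g_i$ be row $i$ of $Z$, and let $\partial_{ij}=\partial/\partial Z_{ij}$. Then
$$
\partial_{ij}u=-G(e_jz_i+g_iu_j),\qquad\sum_i\partial_{ij}z_i=(N-f)u_j-(GWu)_j .
$$
Integrating by parts in $\sum_{ij}Z_{ij}z_iy_j$ and in $\sum_{ij}Z_{ij}z_i(Au)_j$ gives
$$
\mathbb E\,y^\top GWy=\mathbb E\,y^\top\big[(N-f)G-GWG\big]y,\tag{7}
$$
$$
\mathbb E\,u^\top WAu=\mathbb E\,u^\top\big[(N-f)A-(d-f)W-2AGW\big]u .
$$
Since $y=Wu+Au$, the left sides add up to $|y|^2-\mathbb E|Au|^2$. Using $AGW=A-AGA$, we obtain the identity
$$
I-\mathbb E\,GA^2G=\mathbb E\big[(N-d-1)GWG+2(N-f-1)GAG+2GAGAG\big].
$$
The inequality follows because $f\le d$. For singular $A$, apply it to $A+\eta I$ and use Fatou's lemma. ∎

By dominated convergence, (7) also holds for singular $A$ when $\mathbb E\|G\|^2<\infty$.

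**Proof of Theorem 3.** Take $\Sigma_1=I$ and apply Lemma 1 conditionally on $A=W_2$. This gives
$$
I-\mathcal T(I)\succeq(n_1-d-1)\,\mathbb E[GW_1G+2GW_2G]\succ0,
$$
so $\rho<1$. Let $s=\max(\sigma_1^2,\sigma_2^2/2)/(n_1-d-1)$. The same inequality gives $\Omega\preceq s(I-\mathcal T(I))$. By telescoping, $\sum_{t\ge0}\mathcal T^t(\Omega)\preceq sI$. Taking traces completes the proof. ∎

For the second inequality, rotate so that $A=\operatorname{diag}(a_j)$, and put $J=GW$. Flipping the signs of columns of $Z$ shows that $\mathbb E\,J^\top J$ is diagonal. Fix $j$, let $x$ be column $j$ of $Z$, and let primes denote the problem with coordinate $j$ deleted. Define
$$
s=x^\top(I-Z'G'Z'^\top)x,\qquad\alpha=\frac{a_j}{a_j+s},\qquad\bar\alpha=\mathbb E[\alpha\mid Z'] .
$$

**Lemma 2.** *We have*
$$
1-\mathbb E|Je_j|^2\ge\mathbb E[\alpha(1-\alpha)]+\mathbb E[\bar\alpha(1-\operatorname{tr}G')],\tag{8}
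$$
$$
\mathbb E[\bar\alpha\operatorname{tr}G']\le\frac{d-1}{N-d}\,\mathbb E\bar\alpha .\tag{9}
$$

*Proof.* With coordinate $j$ listed first, block inversion gives $Je_j=(1-\alpha,\ \alpha\beta)$, where $\beta=G'Z'^\top x$. Since $0\le\alpha\le1$,
$$
1-|Je_j|^2\ge\alpha(1-\alpha)+\alpha(1-|\beta|^2).
$$
Write $\alpha=a_j\int_0^\infty e^{-t(a_j+s)}dt$. Given $Z'$, reweighting by $e^{-ts}$ makes $x$ a centered Gaussian vector with covariance at most $I$. Hence
$$
\mathbb E[\alpha|\beta|^2\mid Z']\le\bar\alpha\operatorname{tr}G'W'G'\le\bar\alpha\operatorname{tr}G',
$$
which proves (8).

By rotation invariance of $x$, the quantity $\bar\alpha=F(W')$ is a nondecreasing function of the eigenvalues of $G'W'$. These eigenvalues are the min–max values of $v^\top W'v/v^\top(W'+A')v$. Therefore $F(W'+tI)\ge F(W')$ for $t\ge0$.

The density $p$ of $W'$ is proportional to $(\det W')^{(N-d)/2}e^{-\operatorname{tr}W'/2}$ on the positive definite cone. It follows that
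$$
p(W'-tI)\le p(W')\,e^{tH/2},\qquad H=d-1-(N-d)\operatorname{tr}W'^{-1}.
$$
Thus $\mathbb EF(W')\le\mathbb EF(W'+tI)\le\mathbb E[F(W')e^{tH/2}]$. The variable $H$ is integrable and bounded above, so differentiating at $t=0^+$ gives $\mathbb E[\bar\alpha H]\ge0$. Since $\operatorname{tr}G'\le\operatorname{tr}W'^{-1}$, this proves (9). ∎

**Proof of Theorem 4.** Take $\Sigma_2=I$ and condition on $A=W_1$. For $N=n_2\ge2d-1$, Lemma 2 gives $1-\mathbb E|Je_j|^2\ge\mathbb E[\alpha(1-\alpha)]$, which is positive when $a_j>0$. So $I-\mathbb E[J^\top J\mid X_1]$ is positive semidefinite, with kernel contained in $\ker X_1$. By hypothesis, its average over $X_1$ is positive definite. ∎

## C Deterministic Equivalents and the Proof of Theorem 5

Put $\kappa_j=1-\ell_j$ and $\delta=d^{-1/2}$. Two positive definite forms can be diagonalized together, so after a change of coordinates
$$
\Sigma_1=\operatorname{diag}(\kappa_j/\nu_1),\qquad\Sigma_2=\operatorname{diag}(\ell_j/\nu_2).
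$$
The columns $x_j$ of $X$ are now independent. By sign symmetry, $\mathcal T$ preserves diagonal matrices. It acts on them through the nonnegative matrix $\mathsf T_{ij}=\mathbb E\,J_{ij}^2$, so $\rho$ is the Perron root of $\mathsf T$.

Constants $c,C>0$ depend only on $\varepsilon$. We write $U=O_*(a)$ if $\|U\|_{L^q}\le C_qa$ for every fixed $q$ and all sufficiently large $d$, uniformly over the models allowed in the theorem. Such bounds multiply by Hölder's inequality. Some $\kappa_j$ may be arbitrarily small, so we keep track of these factors.

### C.1 Conditioning of the Design

All entries of $X$ have variance $O(1/d)$, so $\|X\|=O_*(1)$. We claim that $\|G\|=O_*(1)$, also after one row is deleted.

First consider an $N\times D$ matrix $Z$ with independent centered Gaussian entries of variances in $[c/d,C/d]$, where $D\le d$ and $D+\varepsilon d/3\le N\le Cd$. Let $M$ be independent of $Z$, with $\|M\|=O_*(1)$. For a fixed unit vector $w$, the Gaussian density bound gives $\mathbb P(|(Z+M)w|\le2t)\le(Ct)^N$. For $t<1$, a net of the sphere with mesh $t^{1+\varepsilon/6}$ then gives
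$$
\mathbb P\big(s_{\min}(Z+M)\le t\big)\le\mathbb P\big(\|Z+M\|>t^{-\varepsilon/6}\big)+C^dt^{\varepsilon d/6}.
$$
Integrating over $t$ below a small constant yields
$$
s_{\min}(Z+M)^{-1}=O_*(1).\tag{10}
$$

Since $\sum\kappa_j=n_1-\nu_1$, at most $n_1-\varepsilon d/2$ indices have $\ell_j<\varepsilon/2$. Likewise, at most $n_2-\varepsilon d/2$ have $\kappa_j<\varepsilon/2$. Because $n-d\ge2\varepsilon d$, we can partition the indices into sets $I_1,I_2$ with $|I_k|\le n_k-\varepsilon d/2$, such that $\kappa_j\ge\varepsilon/2$ on $I_1$ and $\ell_j\ge\varepsilon/2$ on $I_2$.

In the corresponding blocks, write $X=\begin{pmatrix}Z_1&B_1\\B_2&Z_2\end{pmatrix}$. If $Xw=y$, then
$$
w_2=Z_2^+(y_2-B_2w_1),\qquad(Z_1-B_1Z_2^+B_2)w_1=y_1-B_1Z_2^+y_2 .
$$
Applying (10) to $Z_2$ and then to $Z_1-B_1Z_2^+B_2$ proves the claim. The argument is unchanged when one row is deleted.

### C.2 Diagonal Entries

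Let $R$ be the projection onto the orthogonal complement of the columns of $X$, and let $R_j$ be the same with column $j$ omitted. Partial regression gives
$$
G_{ii}=\frac1{x_i^\top R_ix_i},\qquad K_{ij}=G_{ii}\,x_i^\top R_iP_1x_j .\tag{11}
$$
Put $\bar\nu_k=\mathbb E\operatorname{tr}P_kR=n_k-\mathbb E\operatorname{tr}GW_k$, so that $\bar\nu_1+\bar\nu_2=n-d$. The matrix $R_j-R$ is a rank-one projection. Changing one column therefore changes $\operatorname{tr}P_kR$ by at most one. By the bounded differences inequality, both $\operatorname{tr}P_kR$ and $\operatorname{tr}P_kR_j$ equal $\bar\nu_k+O_*(\sqrt d)$.

Moment bounds for Gaussian quadratic forms now give
$$
x_j^\top R_jx_j=\mu_j+O_*(\delta),\qquad x_j^\top R_jP_1x_j=\kappa_j\frac{\bar\nu_1}{\nu_1}+O_*(\delta\sqrt{\kappa_j}),
$$
where $\mu_j=\kappa_j\bar\nu_1/\nu_1+\ell_j\bar\nu_2/\nu_2$. Since $G_{jj}=O_*(1)$, we have $\mu_j\ge c$.

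Summing $\mathbb EK_{jj}$ over $j$ by means of (11) gives $\Phi(\bar\nu_1)=n_1+O(\sqrt d)$. As $\Phi'\ge1$, it follows that $\bar\nu_k=\nu_k+O(\sqrt d)$. Hence
$$
G_{jj}=1+O_*(\delta),\qquad K_{jj}=\kappa_j+O_*(\delta\sqrt{\kappa_j}),\qquad\mathbb E\operatorname{tr}J=L+O(\sqrt d).\tag{12}
$$
We need a finer estimate of the mean of $K_{jj}$. Applying (7) after whitening $X_1$ gives
$$
\mathbb EK_{jj}=\frac{\kappa_j}{\nu_1}\,\mathbb E\big[(\operatorname{tr}P_1R)\,G_{jj}-(GW_1G)_{jj}\big]=\kappa_j+O(\delta\kappa_j).\tag{13}
$$
Therefore $\mathsf T_{jj}=\mathbb E(1-K_{jj})^2=\ell_j^2+O(\delta\kappa_j)$.

### C.3 Off-Diagonal Entries

Fix $j$, and put $z=RP_1x_j$ and $\tau_{kj}=\mathbb E|P_kz|^2/\nu_k$. Since $|P_1x_j|=O_*(\sqrt{\kappa_j})$, we have $\tau_{kj}=O(\delta^2\kappa_j)$.

For $i\ne j$, the vector $z^{(i)}=R_iP_1x_j$ is independent of $x_i$. By (11) and (12),
$$
K_{ij}=(1+O_*(\delta))\,x_i^\top z^{(i)}=O_*(\delta\sqrt{\kappa_j}).
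$$
Moreover $z^{(i)}-z=K_{ij}R_ix_i$ has norm $O_*(\delta\sqrt{\kappa_j})$. Squaring and averaging over $x_i$ evaluates $\mathsf T_{ij}=\mathbb EK_{ij}^2$. Together with the diagonal estimate, this gives, for all $i$ and $j$,
$$
\mathsf T_{ij}=\kappa_i\tau_{1j}+\ell_i\tau_{2j}+O(\delta^3\kappa_j)+\mathbf 1_{i=j}\big(\ell_j^2+O(\delta\kappa_j)\big).\tag{14}
$$

To determine $\tau_{kj}$, put $w_1=Je_j$ and $w_2=Ke_j$. The two blocks of $z$ are $X_1w_1$ and $-X_2w_2$. Thus $\nu_k\tau_{kj}=n_k\,\mathbb E(g^\top w_k)^2$ for any row $g$ of $X_k$. Let a superscript $-$ denote deletion of that row. The Sherman–Morrison formula gives
$$
g^\top w_k=\frac{g^\top w_k^-}{1+g^\top G^-g},\qquad w_k^--w_k=G^-g\,(g^\top w_k).
$$
The matrix $G^--G$ has rank one and norm $O_*(1)$. Quadratic-form concentration and (12) therefore give
$$
1+g^\top G^-g=1+\operatorname{tr}\Sigma_k+O_*(\delta)=n_k/\nu_k+O_*(\delta).
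$$
Also $|K^-e_j|\le\|G^-\|^{1/2}|P_1x_j|=O_*(\sqrt{\kappa_j})$, so $\|w_k^-\|_{\Sigma_k}=O_*(\delta\sqrt{\kappa_j})$ for both $k$. As $g$ is independent of $w_k^-$, we obtain
$$
g^\top w_k=\frac{\nu_k}{n_k}\,g^\top w_k^-+O_*(\delta^2\sqrt{\kappa_j}),\qquad\|w_k^--w_k\|_{\Sigma_k}=O_*(\delta^2\sqrt{\kappa_j}).
$$
Hence $n_k\tau_{kj}=\nu_k\,\mathbb E\|w_k\|_{\Sigma_k}^2+O(\delta\kappa_j)$. Using $K_{jj}^2=J_{jj}^2+2K_{jj}-1$ and (13), this reads
$$
\begin{aligned}
n_1\tau_{1j}&=\sum_i\kappa_i\mathsf T_{ij}+O(\delta\kappa_j),\\
n_2\tau_{2j}&=\sum_i\ell_i\mathsf T_{ij}+\ell_j(1-2\ell_j)+O(\delta\kappa_j).
\end{aligned}\tag{15}
$$

### C.4 The Perron Root

Choose $q\ge0$ with $\mathsf Tq=\rho q$ and $\sum_j\kappa_jq_j=1$. Put $\tau_k=\sum_j\tau_{kj}q_j$. Equations (14) and (15) become
$$
(\rho-\ell_i^2)q_i=\kappa_i\tau_1+\ell_i\tau_2+O(\delta^3+\delta\kappa_iq_i),\tag{16}
$$
$$
n_1\tau_1=\rho\sum_i\kappa_iq_i+O(\delta),\qquad n_2\tau_2=\sum_i\ell_i(\rho+1-2\ell_i)q_i+O(\delta).\tag{17}
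$$
The errors in (16) sum to $O(\delta)$. Sum (16) with weights $1/(1+\ell_i)$ and subtract the result from the first equation of (17). Do the same for the second equation, with weights $2\ell_i/(1+\ell_i)$. Since $\sum_i2\ell_i/(1+\ell_i)=L+V$, we get
$$
\begin{aligned}
(\nu_1+V)\tau_1-\frac{L+V}2\,\tau_2&=(1-\rho)\sum_i\frac{\ell_i^2q_i}{1+\ell_i}+O(\delta),\\
(\nu_2+V)\tau_2-2V\tau_1&=(1-\rho)\sum_i\frac{\ell_i\kappa_iq_i}{1+\ell_i}+O(\delta).
\end{aligned}
$$
Multiply these by $\nu_2+V$ and $(L+V)/2$ respectively, and add. The coefficient of $\tau_1$ becomes $(\nu_1+V)(\nu_2+V)-V(L+V)=\nu_1\nu_2(1-\Lambda)$. Thus, for some $\Xi\ge0$,
$$
\nu_1\nu_2(1-\Lambda)\,\tau_1=(1-\rho)\,\Xi+O(\sqrt d).\tag{18}
$$

If $\rho\ge1$, then $\tau_1\ge c/d$ by (17), and (18) forces $\Lambda\ge1-C\delta$.

If $\rho\le1$ and $\Lambda>1$, then $L>n-d\ge2\varepsilon d$, so $\rho\ge\max_j\mathsf T_{jj}\ge c$. Again $\tau_1\ge c/d$, and (18) forces $\Lambda\le1+C\delta$. These two implications prove the theorem. ∎

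## D Proof of Theorem 6

### D.1 The Explosive Region

Take $\Sigma_1=I$ and $\Sigma_2=\omega I$, so that $\rho=\mathbb E\|J\|_F^2/d$. Realize $X_2=\sqrt\omega\,Z_2$ with $Z_2$ standard Gaussian.

Suppose $2n_1+n_2\le2d$. As $\omega\to0$, the vector $Jv$ tends to the minimizer of $|Z_2(w-v)|$ over $\ker X_1$. By (6) and Fatou's lemma,
$$
\liminf_{\omega\to0}\rho\ge\frac{d-n_1}d\Big(1+\frac{n_1}{n-d-1}\Big)=1+\frac{n_1(2d+1-2n_1-n_2)}{d(n-d-1)}>1 .
$$

Suppose instead that $n_1\le d$ and $n_2<d$. As $\omega\to\infty$, the vector $Jv$ tends to the minimizer of $|X_1w|$ over $v+\ker Z_2$. In the same way,
$$
\liminf_{\omega\to\infty}\rho\ge\frac{n_2}d\Big(1+\frac{d-n_2}{n-d-1}\Big)=1+\frac{(d-n_2)(d+1-n_1)}{d(n-d-1)}>1 .
$$
This proves (a).

### D.2 The Safe Region

Take $\varepsilon<1$. By Theorems 3 and 4, we may assume $n_1\le d+1$ and $n_2\le2d$. With $r=d-n_1$, the hypotheses give
$$
n_1\ge\varepsilon d/2,\qquad r\le n_2/2-\varepsilon d/2,\qquad\nu_2\ge n_2-d\ge\varepsilon d .
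$$

**Case 1: $\nu_1\ge\varepsilon d/8$.** The definitions give the identity
$$
\nu_1\nu_2(1-\Lambda)=\nu_1(n_2-L-V)+(2n_1+n_2-2d)\,V .
$$
Since $L+V\le d$ and $V\ge0$, we get $1-\Lambda\ge(n_2-d)/\nu_2\ge\varepsilon/2$. Theorem 5, applied with $\varepsilon/8$, proves stability.

**Case 2: $\nu_1<\varepsilon d/8$.** Here Theorem 5 does not apply uniformly, and we prove a direct contraction. Choose coordinates with $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\lambda_j)$.

Replacing $X_1$ by $\sqrt\theta X_1$ with $\theta<1$ increases $\operatorname{tr}J$. The corresponding $\nu_1$ is continuous in $\theta$ and tends to $n_1$ as $\theta\to0$. Choose $\theta$ so that it equals $\varepsilon d/8$, and apply (12) to the modified model, where $L=r+\varepsilon d/8$. For the original model and large $d$, this gives
$$
\mathbb E\operatorname{tr}J\le n_2/2-\varepsilon d/3 .\tag{19}
$$
Define
$$
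U=\mathbb E[\operatorname{tr}J\mid X_1],\qquad\mathcal B=\{U>n_2/2-\varepsilon d/6\},\qquad M=W_1(W_1+n_2I)^{-1}.
$$
We will show that
$$
I-\mathbb E[J^\top J\mid X_1]\succeq(c-C\mathbf 1_{\mathcal B})M,\tag{20}
$$
$$
\mathbb E[\mathbf 1_{\mathcal B}M]\preceq(C/d)\,\mathbb EM .\tag{21}
$$
Since $\mathbb EM\succ0$, these imply $\mathbb E\,J^\top J\prec I$ for large $d$, which proves (b).

*Proof of (20).* All expectations in this part are conditional on $X_1$. Use the notation of Lemma 2 in an eigenbasis of $A=W_1$, and put $m_j=a_j/(a_j+n_2)$.

Given $Z'$, the variable $s$ has mean at most $n_2$ and dominates a $\chi^2_{n_2-d+1}$ variable. Jensen's inequality, applied in $s$ and in $1/s$, gives
$$
m_j\le\bar\alpha\le\frac{a_j}{a_j+n_2-d-1}\le Cm_j .
$$
Let $\gamma=\mathbb E\operatorname{tr}G$, so that $\gamma\le\mathbb E\operatorname{tr}W_2^{-1}\le C$. The Gaussian Poincaré inequality and (10) give
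$$
\operatorname{Var}(\operatorname{tr}G)\le4\,\mathbb E\operatorname{tr}G^2W_2G^2\le4d\,\mathbb E\|W_2^{-1}\|^3\le C/d^2 .
$$
For singular $A$, this follows by approximation with $A+\eta I$.

By interlacing, $\operatorname{tr}G'\le\operatorname{tr}G$. So (8) yields
$$
1-\mathbb E|Je_j|^2\ge(1-\gamma)\,\mathbb E\bar\alpha-Cm_j/d .
$$
Summing (7) over a basis and using the variance bound gives
$$
U\ge\mathbb E[(n_2-1-\operatorname{tr}J)\operatorname{tr}G]\ge(n_2-1-U)\gamma-C .
$$
Outside $\mathcal B$, this forces $\gamma\le1-c$. On $\mathcal B$ we still have $\gamma\le C$. This proves (20).

*Proof of (21).* The entries of $\mathbb EM$ can be arbitrarily small, so we need a relative tail bound. Return to the basis where $\Sigma_1$ is diagonal. Both sides of (21) are diagonal by sign symmetry. Let $x_j$ now denote column $j$ of $X_1$, and put
$$
B_j=\Big(I+\frac1{n_2}\sum_{i\ne j}x_ix_i^\top\Big)^{-1},\qquad Q_j=\frac{x_j^\top B_jx_j}{n_2}.
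$$
Block inversion gives $M_{jj}=Q_j/(1+Q_j)$. Let $\mathbb E_j$ denote expectation over $x_j$ alone. Since $\mathbb E_jQ_j^2\le3(\mathbb E_jQ_j)^2$, the Paley–Zygmund inequality gives
$$
c\min\Big(1,\frac{\lambda_j\operatorname{tr}B_j}{n_2}\Big)\le\mathbb E_jM_{jj}\le\min\Big(1,\frac{\lambda_j\operatorname{tr}B_j}{n_2}\Big).\tag{22}
$$

We have $\operatorname{tr}J=d-\operatorname{tr}GW_1\ge r$. Operator convexity of the inverse gives $\mathbb E[G\mid X_1]\succeq(W_1+n_2I)^{-1}$. Therefore
$$
r\le U\le d-\operatorname{tr}M=r+\operatorname{tr}(I+X_1X_1^\top/n_2)^{-1}\le r+\operatorname{tr}B_j .\tag{23}
$$
As in Section C.2, changing one column changes $U$ by at most one. The same holds for $U_j=\mathbb E_jU$, and $|U-U_j|\le1$. Put
$$
H=(U_j-\mathbb EU-\sqrt d)_+,\qquad\pi=\mathbb P(H>0).
$$

We use the Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$, where $F^{(i)}$ is computed with column $i$ redrawn. It gives
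$$
\operatorname{Var}U_j\le d/2,\qquad\operatorname{Var}H\le d\pi,\qquad\operatorname{Var}(H^2)\le4d\,\mathbb EH^2 .
$$
The first bound and Chebyshev's inequality show that $\pi\le1/2$. A variable $F$ that vanishes with probability at least $1/2$ satisfies $\mathbb EF^2\le2\operatorname{Var}F$. Applying this to $H$ and $H^2$ gives $\mathbb EH^4\le16d^2\pi$.

By (19), for large $d$ the event $\mathcal B$ is contained in $\{H\ge\varepsilon d/7\}$. The latter event does not depend on $x_j$ and has probability at most $C\pi/d^2$. Since $\operatorname{tr}B_j\le n_1\le d+1$, the upper bound in (22) gives
$$
\mathbb E[\mathbf 1_{\mathcal B}M_{jj}]\le\frac{C\pi}d\min(1,\lambda_j/n_2).
$$
On $\{H>0\}$, (23) gives $\operatorname{tr}B_j\ge U_j-r\ge1$. The lower bound in (22) then gives
$$
\mathbb EM_{jj}\ge c\,\pi\min(1,\lambda_j/n_2).
$$
The last two displays prove (21), and with it Theorem 6. ∎
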